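# Sharp Coherence Thresholds for Sparse Signal Separation in Redundant Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact coherence-based recovery condition for the $\ell_1$ separation program of Aubel, Studer, Pope, and Bölcskei (ISIT 2012), for any number of components. The condition guarantees stable recovery in the synthesis, analysis, and hybrid settings. Whenever it is violated, the program fails on an instance with the same coherence parameters. In the analysis setting we go beyond these parameters and gain a factor proportional to the redundancy. For two Parseval frames with mutual inner products at most $\nu$, the condition on the sparsity levels becomes
$$2k_1k_2\nu^2+\max\{k_1,k_2\}\,\nu<1 .$$
It is sharp to within one coefficient at every admissible redundancy, even for frames of nearly minimal internal coherence, and it persists under compressive measurements.

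## I. Introduction

Suppose that $L$ unknown components $x_\ell\in\mathbb C^{p_\ell}$ are observed through $y=\sum_{\ell}A_\ell x_\ell+e$, where $A_\ell\in\mathbb C^{m\times p_\ell}$ and $\|e\|_2\le\varepsilon$. Each $x_\ell$ has approximately $k_\ell$ nonzero coefficients under a known transform $\Psi_\ell\in\mathbb C^{n_\ell\times p_\ell}$. We study the program
$$(\mathrm P)\quad \underset{\tilde x_1,\dots,\tilde x_L}{\text{minimize}}\ \sum_\ell\|\Psi_\ell\tilde x_\ell\|_1\quad\text{subject to}\quad\Big\|y-\sum_\ell A_\ell\tilde x_\ell\Big\|_2\le\varepsilon ,$$
formulated for $L=2$ by Aubel et al. [1]. Given a measurement matrix $B\in\mathbb C^{m\times d}$, it covers two standard models and their hybrids:

- In the *synthesis* setting, $\Psi_\ell=I$ and $A_\ell=BD_\ell$ for a dictionary $D_\ell$.
- In the *analysis* setting, $A_\ell=B$ and $\Psi_\ell$ is a redundant transform.

The main theorem of [1], which extends [2, Th. 4], guarantees stable recovery for $L=2$ if
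$$k_1+k_2<\max\left\{\frac{2(1+\hat\mu_2)}{\hat\mu_2+2\hat\mu_{\max}+\sqrt{\hat\mu_2^2+\hat\mu_m^2}},\ \frac{1+\hat\mu_{\max}}{2\hat\mu_{\max}}\right\}.\tag{1}$$
Here $\hat\mu_1\le\hat\mu_2$ are the coherences of the dictionaries $A_\ell\Psi_\ell^\dagger$, $\hat\mu_m$ is their mutual coherence, and $\hat\mu_{\max}$ is the largest of the three.

Better conditions are known for noiseless, exactly sparse synthesis problems. Unions of orthonormal bases are treated in [3]–[5], pairs of general dictionaries in [6], and unions of general dictionaries by Li and Zhong [7]. These results use the overall coherence in place of the mutual coherences. Tightness was shown for one dictionary in [8] and for particular pairs of bases in [9].

In the analysis setting, guarantees that need no incoherence within the frames were obtained from cluster coherence in [10], [11], and from mutual coherence combined with the D-RIP in [12]. Juditsky et al. [13] gave verifiable conditions for general transforms. For two Parseval frames and $B=I$, bounding the cluster coherence of [10] by $k_\ell\nu$ gives the condition $\max\{k_1,k_2\}\nu<1/2$.

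*Contributions.* We prove one guarantee for (P), Theorem 1, and two converses.

In the parameters of [1], the resulting condition is necessary and sufficient for all parameter values and all $L$ (Corollary 2 and Theorem 3). It contains (1). It reduces to the noiseless condition of [7, Th. 3] when all mutual coherences equal the overall coherence, and it can be far less restrictive otherwise.

For redundant frames, Theorem 1 gives thresholds that no general condition in the parameters of [1] can reach (Corollary 4). Compared with the above consequence of [10], the admissible total sparsity rises from $1/(2\nu)$ to $(\sqrt2-1/2)/\nu$. Theorem 5 shows that this is the limit.

The proof of Theorem 1 combines the matrix identity of [13, Prop. 4.1] with a blockwise Neumann series of the kind used in [5], [7].

*Notation.* We set $A=[A_1\cdots A_L]$, $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_L)$, and $x=[x_1^T\cdots x_L^T]^T$. The $k_\ell$ are nonnegative integers with $k=\sum_\ell k_\ell\ge1$. For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_{\max}$ for the largest modulus of an entry, $\omega(M)$ for the smallest column norm, and $M^\dagger$ for the Moore–Penrose inverse. A subscript $\mathcal S$ keeps the rows or entries indexed by $\mathcal S$. The set $\operatorname{supp}_k(z)$ indexes $k$ largest entries of $z$ in modulus (all entries if there are fewer), and $\sigma_k(z)$ is the $\ell_1$-norm of the remaining ones. We abbreviate $\sigma=\sum_\ell\sigma_{k_\ell}(\Psi_\ell x_\ell)$. The $j$th standard basis vector is $\delta_j$, and $\delta_{\ell j}$ is the Kronecker symbol. Vector inequalities hold entrywise. A matrix $F\in\mathbb C^{n\times d}$ with $F^HF=I$ is a *Parseval frame* of redundancy $r=n/d$. It is *equal-norm* if all its rows have norm $r^{-1/2}$.

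## II. Recovery Guarantees

We first recall the parameters of [1] and then introduce a more flexible notion.

**Definition 1 (Coherence [1]).** For dictionaries $D,D'$ with nonzero columns,
$$\hat\mu(D)=\max_{i\ne t}\frac{|[D^HD]_{i,t}|}{\omega^2(D)},\qquad \hat\mu_m(D,D')=\frac{\|D^HD'\|_{\max}}{\min\{\omega^2(D),\omega^2(D')\}}.$$
We put $\hat\mu_{\ell\ell}=\hat\mu_\ell=\hat\mu(A_\ell\Psi_\ell^\dagger)$ and, for $\ell\ne j$, $\hat\mu_{\ell j}=\hat\mu_m(A_\ell\Psi_\ell^\dagger,A_j\Psi_j^\dagger)$. Their maximum is $\hat\mu_{\max}$.

**Definition 2 (Coherence matrix).** A nonnegative $L\times L$ matrix $V=(\nu_{\ell j})$ is a coherence matrix for $(A,\Psi)$ if there are a matrix $Y$ and a matrix $M$ with blocks $M_{\ell j}\in\mathbb C^{n_\ell\times n_j}$ such that
$$\Psi=YA+M\Psi,\qquad\|M_{\ell j}\|_{\max}\le\nu_{\ell j}.\tag{2}$$
We put $\bar\nu=\max_{\ell,j}\nu_{\ell j}$ and $\beta=\max_{|\mathcal S|\le k}\|Y_{\mathcal S}\|$.

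**Definition 3 (Leakage).** Let $T=\operatorname{diag}(k_1,\dots,k_L)V$. The leakage $\gamma\in[0,\infty]$ of $V$ is the largest column sum of $R=T+T^2+T^3+\cdots$.

Our main result is the following.

**Theorem 1.** *Let $V$ be a coherence matrix for $(A,\Psi)$ with*
$$\gamma<1,\tag{3}$$
*and let $\Gamma=2(1+\gamma)/(1-\gamma)$. Then every solution $x^*$ of (P) satisfies*
$$\|\Psi(x^*-x)\|_2\le\Gamma\,(1+k\bar\nu)\Big(2\beta\varepsilon+\frac{\sigma}{\sqrt k}\Big).\tag{4}$$

If $\Psi$ has full column rank, dividing by its smallest singular value bounds $\|x^*-x\|_2$. Condition (3) holds whenever all column sums of $T$ are below $1/2$. It therefore contains the condition $k\bar\nu<1/2$ of [13, Sec. 4].

A first choice of $Y$ gives a guarantee in the parameters of [1].

**Corollary 2.** *Let the $\Psi_\ell$ have full column rank, and let $A\Psi^\dagger$ have nonzero columns. Then*
$$\nu_{\ell j}=\frac{\hat\mu_{\ell j}}{1+\hat\mu_{\ell\ell}}\tag{5}$$
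*defines a coherence matrix with $\beta\le\sqrt{1+(k-1)\hat\mu_{\max}}\,/\,\omega(A\Psi^\dagger)$. For $L=2$, put $f_\ell=1-(k_\ell-1)\hat\mu_\ell$. Then (3) holds if and only if $f_1,f_2>0$ and*
$$\max\big\{(1+\hat\mu_1)(f_2+k_2\hat\mu_m),\ (1+\hat\mu_2)(f_1+k_1\hat\mu_m)\big\}<2\big(f_1f_2-k_1k_2\hat\mu_m^2\big).\tag{6}$$

This condition cannot be relaxed at any parameter value.

**Theorem 3.** *Let $\mu_{\ell j}=\mu_{j\ell}\ge0$ have maximum $\mu_{\max}$. Suppose that the matrix (5) formed from these numbers has $\gamma\ge1$. Then there are real matrices $A_\ell$ and $k_\ell$-sparse vectors $x_\ell$ such that, with $\Psi_\ell=I$:*

1. *$\hat\mu_{\ell j}=\mu_{\ell j}$ for all $\ell,j$;*
2. *for $y=Ax$ and $\varepsilon=0$, (P) has a solution different from $x$.*

*If $\mu_{\max}\le1$, all squared column norms can be taken in $[1,1+\mu_{\max}]$. If $\min_\ell\mu_{\ell\ell}\ge3\mu_{\max}^2$, they can all be taken equal to $1$.*

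Thus every valid recovery condition for (P) in terms of $\hat\mu_1,\hat\mu_2,\hat\mu_m,k_1,k_2$ implies (6). In particular, (1) does.

In the analysis setting, however, these parameters are too coarse. Let $B=I$, let $\Psi_\ell$ be an equal-norm Parseval frame of redundancy $r_\ell$, and let $z=\Psi_\ell x_\ell\ne0$ be $k_\ell$-sparse. Evaluating $z=\Psi_\ell\Psi_\ell^Hz$ at an entry of largest modulus gives
$$(k_\ell-1)\hat\mu_\ell\ge r_\ell-1.\tag{7}$$
On the other hand, (3) forces $[T]_{\ell,\ell}<1/2$, which for (5) means $(2k_\ell-1)\hat\mu_\ell<1$. Hence, *for $r_\ell\ge3/2$, neither (1) nor (6) covers any nonzero exactly sparse component.* A second choice of $Y$ removes this obstruction.

**Corollary 4.** *Let the $\Psi_\ell$ have full column rank. Then*
$$\nu_{\ell j}=\big\|\Psi_\ell\big(A_\ell^HA_j-\delta_{\ell j}I\big)\Psi_j^\dagger\big\|_{\max}\tag{8}$$
*defines a coherence matrix with $\beta\le\|\Psi A^H\|$. (The identity term is present only for $\ell=j$.) For $L=2$ and $A_1=A_2=I$, condition (3) becomes*
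$$2k_1k_2\nu_{12}\nu_{21}+\max\{k_1\nu_{12},\,k_2\nu_{21}\}<1.\tag{9}$$
*If $\nu_{12},\nu_{21}\le\nu$, then (9) holds whenever $k_1+k_2<(\sqrt2-1/2)/\nu$.*

For two equal-norm Parseval frames of redundancy $r$ and $B=I$, we have $\nu_{12}=\nu_{21}=\hat\mu_m/r$. The threshold is then $(\sqrt2-1/2)\,r/\hat\mu_m$, which is $r$ times the Elad–Bruckstein threshold [3], regardless of $\hat\mu_1$ and $\hat\mu_2$. Since (2) is a row-by-row requirement, rows of (5) and (8) can be mixed in hybrid problems.

The next theorem shows that Corollary 4 is sharp to within one coefficient.

**Theorem 5.** *Let $V$ be symmetric with positive off-diagonal entries, and let its diagonal be either (i) zero or (ii) positive. Let $r_\ell$ be rational numbers with $1<r_\ell\le k_\ell$. Suppose that $\gamma\ge1$. Then there are a dimension $d$, an index $j$, equal-norm Parseval frames $\Psi_\ell\in\mathbb C^{r_\ell d\times d}$, a matrix $B$ (equal to $I$ in case (i)), and vectors $x_\ell$ such that:*

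1. *$\|\Psi_\ell(B^HB-\delta_{\ell i}I)\Psi_i^H\|_{\max}\le\nu_{\ell i}$ for all $\ell,i$;*
2. *$\hat\mu(\Psi_\ell^H)\le(r_\ell-1)/(k_\ell-1)$ for all $\ell$;*
3. *$\Psi_\ell x_\ell$ has exactly $k_\ell+\delta_{\ell j}$ nonzero entries;*
4. *for $A_\ell=B$, $y=Ax$, and $\varepsilon=0$, the vector $x$ is not a solution of (P).*

By (7), the bound in item 2 is the least coherence compatible with a nonzero $k_\ell$-sparse coefficient vector. Incoherence within the frames therefore cannot enlarge the recovery region by more than one coefficient. The assumption $r_\ell\le k_\ell$ is also natural: by (7) and $\hat\mu(\Psi_\ell^H)\le1$, no such vector exists otherwise. Both converses are worst-case statements, with no restriction on the dimension.

Finally, the whole region obtained for $B=I$ survives compression under the D-RIP of [14].

**Corollary 6.** *Let the $\Psi_\ell\in\mathbb C^{n_\ell\times d}$ be Parseval frames, and put $\Phi=[\Psi_1^H\cdots\Psi_L^H]$. Let $\nu_{\ell\ell}=0$ and $\nu_{\ell j}=\|\Psi_\ell\Psi_j^H\|_{\max}$ for $\ell\ne j$, and assume (3). Suppose that, for some integer $s\ge64L^2\Gamma^2k$ and all $s$-sparse $w$,*
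$$\tfrac12\|\Phi w\|_2\le\|B\Phi w\|_2\le\tfrac32\|\Phi w\|_2.\tag{10}$$
*Then every solution of (P) with $A_\ell=B$ satisfies*
$$\|x^*-x\|_2\le2\Gamma(1+k\bar\nu)\big(4\sqrt L\,\varepsilon+\sigma/\sqrt k\big).$$

This is a guarantee of the type proved in [12]. Its coherence condition is optimal in the sense of Theorem 5, because $B=I$ satisfies (10). We have not optimized the order $s$.

All proofs are given in the Appendix.

## III. Numerical Results

The values in this section are evaluations of the formulas above. The table lists the largest $k_1$ admitted for a given $k_2$. The column for [7] applies only to noiseless, exactly sparse synthesis problems.

| $(\hat\mu_1,\hat\mu_2,\hat\mu_m)$ | $k_2$ | (1) | [7, Th. 3] | (6) |
|---|---|---|---|---|
| $(0,\ 0,\ 0.01)$ | 20 | 46 | 71 | 71 |
| $(0.01,\ 0.01,\ 0.001)$ | 40 | 10 | 10 | 46 |
| $(0,\ 0.05,\ 0.001)$ | 5 | 5 | 7 | 518 |

We next consider cartoon–texture separation, the application in [1], on the space of zero-mean periodic $N\times N$ images with $B=I$. Let $\Psi_1$ collect the horizontal and vertical differences, whose Fourier multipliers are $\zeta_a(\xi)=e^{2\pi\mathrm i\xi_a/N}-1$, $a=1,2$. Let $\Psi_2$ collect the unitary DFT coefficients at the frequencies $\xi\ne0$, weighted by $w(\xi)=(|\zeta_1(\xi)|^2+|\zeta_2(\xi)|^2)^{1/2}$.

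The entries of $\Psi_1\Psi_2^\dagger$ have modulus $|\zeta_a(\xi)|/(Nw(\xi))\le1/N$. Since $\Psi_1^H\Psi_1=\Psi_2^H\Psi_2$, the matrix $\Psi_2\Psi_1^\dagger$ is the adjoint of $\Psi_1\Psi_2^\dagger$. Corollary 4 thus guarantees stable separation for $k_1+k_2<(\sqrt2-1/2)N$. For $N=512$ this allows $k_1+k_2\le468$.

In contrast, the four columns of $\Psi_1^\dagger$ belonging to the edges of a grid square have a vanishing signed sum, so $\hat\mu_1\ge1/3$. Conditions (1) and (6) then require $k_1\le1$.

The order $N$ is optimal for every method. A horizontal line minus its mean has $2N$ nonzero differences and $N-1$ nonzero Fourier coefficients, and it can be assigned to either component.

## Appendix: Proofs

### A. Proof of Theorem 1

Let $h=x^*-x$ and $z=\Psi h$, with blocks $z_\ell$. Put $\mathcal S_\ell=\operatorname{supp}_{k_\ell}(\Psi_\ell x_\ell)$, and define $u,v\in\mathbb R^L$ by
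$$u_\ell=\|(z_\ell)_{\mathcal S_\ell}\|_1,\qquad v_\ell=\|(z_\ell)_{\mathcal S_\ell^c}\|_1 .$$

*1) Prerequisites.* We use two standard facts; see [1], [14].

**Lemma 7 (Cone and tube constraints).** *We have $\|v\|_1\le\|u\|_1+2\sigma$ and $\|Ah\|_2\le2\varepsilon$.*

*Proof.* Since $x$ is feasible, the triangle inequality on each $\mathcal S_\ell$ and its complement gives
$$\|\Psi x\|_1\ge\|\Psi x+z\|_1\ge(\|\Psi x\|_1-\sigma)-\|u\|_1+\|v\|_1-\sigma .$$
Also, $\|Ah\|_2\le\|Ax^*-y\|_2+\|y-Ax\|_2\le2\varepsilon$. ∎

*2) Bounding $\|z\|_1$.* Put $w=YAh$ and $E=\beta\|Ah\|_2+\sigma/\sqrt k$. By (2), $z=w+Mz$. Every index $i$ in block $\ell$ therefore satisfies
$$|[z]_i|\le|[w]_i|+\sum_j\nu_{\ell j}(u_j+v_j).\tag{11}$$
Summing over $\mathcal S_\ell$ gives $u\le b+T(u+v)$, where $b_\ell=\|(w_\ell)_{\mathcal S_\ell}\|_1$. By the Cauchy–Schwarz inequality, $\|b\|_1\le\sqrt k\,\beta\|Ah\|_2$.

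Since $\gamma<\infty$, the matrix $(I-T)^{-1}=I+R$ exists and is nonnegative. Multiplying $(I-T)u\le b+Tv$ by it yields $u\le(I+R)b+Rv$. Hence
$$\|u\|_1-\gamma\|v\|_1\le(1+\gamma)\|b\|_1 .$$
Together with the cone constraint, this gives
$$(1-\gamma)\|z\|_1=2\big(\|u\|_1-\gamma\|v\|_1\big)+(1+\gamma)\big(\|v\|_1-\|u\|_1\big)\le2(1+\gamma)\big(\|b\|_1+\sigma\big).$$
We conclude that
$$\|z\|_1\le\Gamma\sqrt k\,E.\tag{12}$$

*3) Bounding $\|z\|_2$.* Let $\mathcal Q=\operatorname{supp}_k(z)$. By (11),
$$\|z_{\mathcal Q}\|_2\le\beta\|Ah\|_2+\sqrt k\,\bar\nu\|z\|_1 .$$
Entries outside $\mathcal Q$ have modulus at most $\|z_{\mathcal Q}\|_1/k$, so
$$\|z_{\mathcal Q^c}\|_2^2\le\frac{\|z_{\mathcal Q^c}\|_1\|z_{\mathcal Q}\|_1}{k}\le\frac{\|z\|_1^2}{4k}.$$
Using (12) and $\Gamma\ge2$, we obtain
$$\|z\|_2\le E+\big(k\bar\nu+\tfrac12\big)\Gamma E\le\Gamma(1+k\bar\nu)E.\tag{13}$$

*4) Recovery guarantee.* The tube constraint turns (13) into (4). ∎

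For later use, note that (12) and (13) rely only on (2), (3), and the cone constraint.

### B. Proofs of Corollaries 2, 4, and 6

*1) Two components.* Let $L=2$, write $t_{\ell j}=[T]_{\ell,j}$, and put $\Delta=\det(I-T)$. The series $R$ converges if and only if $t_{11}<1$, $t_{22}<1$, and $\Delta>0$. In that case the column sums of $I+R=(I-T)^{-1}$ are $(1-t_{22}+t_{21})/\Delta$ and $(1-t_{11}+t_{12})/\Delta$. Thus (3) is equivalent to
$$t_{11},t_{22}<1,\qquad\max\{1-t_{22}+t_{21},\ 1-t_{11}+t_{12}\}<2\Delta.\tag{14}$$

*2) Corollary 2.* Let $D=A\Psi^\dagger$ have columns $d_i$, and note that $D\Psi=A$. Let $\Lambda$ be diagonal with $[\Lambda]_{i,i}=((1+\hat\mu_{\ell\ell})\|d_i\|_2^2)^{-1}$ for $i$ in block $\ell$. Then $Y=\Lambda D^H$ and $M=I-\Lambda D^HD$ satisfy the identity in (2).

The diagonal entries of $M_{\ell\ell}$ equal $\hat\mu_{\ell\ell}/(1+\hat\mu_{\ell\ell})$. For $i\ne t$ in blocks $\ell$ and $j$, Definition 1 gives $|d_i^Hd_t|\le\hat\mu_{\ell j}\|d_i\|_2^2$. This proves (5).

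The diagonal entries of $YY^H$ are at most $\omega^{-2}(D)$, and its other entries have modulus at most $\hat\mu_{\max}\omega^{-2}(D)$. Geršgorin's theorem now bounds $\beta$.

Finally, for $L=2$ we have $1-t_{\ell\ell}=f_\ell/(1+\hat\mu_\ell)$. Multiplying the second part of (14) by $(1+\hat\mu_1)(1+\hat\mu_2)$ gives (6). ∎

*3) Corollary 4.* Take $Y=\Psi A^H$ and $M=\Psi(I-A^HA)\Psi^\dagger$. These satisfy (2) with the values (8). If $A_1=A_2=I$, then $t_{11}=t_{22}=0$, and (14) becomes (9).

For the last claim, let $a\ge b$ be the numbers $k_1\nu$ and $k_2\nu$. If (9) fails, then $2ab+a\ge1$, so $a+b\ge a+\frac1{2a}-\frac12\ge\sqrt2-\frac12$. ∎

*4) Corollary 6.* Define $h$ and $z$ as in part A. Then $\Phi z=\sum_\ell h_\ell$, $\|z\|_2=\|h\|_2$, and Lemma 7 gives the cone constraint and $\|B\Phi z\|_2\le2\varepsilon$.

By Corollary 4, $V$ is a coherence matrix for $([I\cdots I],\Psi)$ with $\beta\le\sqrt L$. Hence (12) and (13) hold with $E=\sqrt L\|\Phi z\|_2+\sigma/\sqrt k$.

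As in [14], split $z=z^{(0)}+z^{(1)}+\cdots$ into pieces of $s$ entries in order of decreasing modulus. Since $\|\Phi\|=\sqrt L$,
$$\Sigma:=\sum_{i\ge1}\|\Phi z^{(i)}\|_2\le\sqrt{L/s}\,\|z\|_1 .$$
By (10), $\frac12\|\Phi z^{(0)}\|_2\le2\varepsilon+\frac32\Sigma$, and therefore $\|\Phi z\|_2\le4\varepsilon+4\Sigma$. With (12), this gives
$$E\le4\sqrt L\,\varepsilon+\sigma/\sqrt k+4L\Gamma\sqrt{k/s}\,E .$$
The last term is at most $E/2$. Solving for $E$ and inserting the result in (13) proves the claim. ∎

### C. Proof of Theorem 3

*1) Prerequisites.* Both converses use the following lemmas. The second is the standard positivity of a weighted graph Laplacian.

**Lemma 8 (Critical scaling).** *Let $T_\lambda$, $0\le\lambda\le1$, be a continuous family of nonnegative $L\times L$ matrices with $T_0=0$ and $\gamma(T_1)\ge1$. Then there are $\lambda\in(0,1]$ and $j$ such that $u=\sum_{q\ge1}T_\lambda^q\delta_j$ satisfies $\|u\|_1=1$ and $u=T_\lambda(u+\delta_j)$.*

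*Proof.* Let $\rho$ be the spectral radius of a nonnegative matrix $T$. If $\rho\ge1$, then $\gamma=\infty$. If $\rho<1$, then $R=T(I-T)^{-1}$ is continuous in $T$. By the Perron–Frobenius theorem, $R$ has the eigenvalue $\rho/(1-\rho)$, so $\gamma\ge\rho/(1-\rho)$. Hence $\gamma$ is continuous with values in $[0,\infty]$. Choose $\lambda$ with $\gamma(T_\lambda)=1$, and let $j$ index a column attaining this value. ∎

**Lemma 9.** *Let $G$ be real and symmetric with nonpositive off-diagonal entries. If $Gz=0$ for a vector $z$ with positive entries, then $G$ is positive semidefinite.*

*Proof.* For real $w$, we have $w^TGw=\sum_{i<t}(-[G]_{i,t})\,z_iz_t\,(w_i/z_i-w_t/z_t)^2\ge0$. ∎

*2) A critical Gram matrix.* Apply Lemma 8 to $[T_\lambda]_{\ell,i}=k_\ell\lambda\mu_{\ell i}/(1+\lambda\mu_{\ell\ell})$, and write $\mu'_{\ell i}=\lambda\mu_{\ell i}$. Then
$$(1+\mu'_{\ell\ell})u_\ell=k_\ell\Big(\sum_i\mu'_{\ell i}u_i+\mu'_{\ell j}\Big).\tag{15}$$
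Put $s=\sum_i\mu'_{ji}u_i\le\mu_{\max}$. Since $u\ne0$, some entry $[T_\lambda]_{\ell,j}$ is positive. For this $\ell$, both $u_\ell$ and $\mu'_{j\ell}$ are positive, so $s>0$.

We define a positive vector $z$ on indices that each carry a type in $\{1,\dots,L\}$:

- For every $\ell$ with $u_\ell>0$, there are $k_\ell$ *head* indices of type $\ell$, with entries $u_\ell/k_\ell$.
- There are $N$ *tail* indices of type $j$, with entries $1/N$.

Let the entry of $G$ for two distinct tail indices be $-c\le0$. For any other two distinct indices, of types $\ell$ and $i$, let it be $-\mu'_{\ell i}$. Choose the diagonal so that $Gz=0$. By Lemma 9, $G$ is positive semidefinite. By (15), the diagonal entries at head indices equal $1$. Those at tail indices equal $Ns+c(N-1)$.

In general we take $c=0$ and $N=\lceil1/s\rceil$. The tail diagonal then lies in $[1,1+s)$.

If $\min_\ell\mu_{\ell\ell}\ge3\mu_{\max}^2$, then $s\le\mu_{\max}\le1/3$. We take instead $N=\lfloor1/s\rfloor$ and $c=(1-Ns)/(N-1)$. The tail diagonal then equals $1$, and
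$$0\le c\le\frac{s}{N-1}\le\frac{s^2}{1-2s}\le3s^2\le\mu_{jj}.$$

*3) Failure of recovery.* Write $G$ as the Gram matrix of real vectors, and let those of type $\ell$ be columns of $A_\ell$. For each pair $\ell\le i$, adjoin a new plane orthogonal to all previous columns. In this plane, add the column $(1,0)^T$ to $A_\ell$ and the column $(\mu_{\ell i},\sqrt{\max\{0,1-\mu_{\ell i}^2\}})^T$ to $A_i$.

Now $\omega(A_\ell)=1$ for all $\ell$, and $\hat\mu_{\ell i}=\mu_{\ell i}$ for all $\ell,i$. The column norms are as claimed.

Let $x$ be the head part of $z$, and let $\tilde x$ be minus its tail part, both extended by zeros. Then each $x_\ell$ is $k_\ell$-sparse, $Ax=A\tilde x$, and $\|x\|_1=\|\tilde x\|_1=1$. Thus either $x$ is not a solution of (P), or $\tilde x\ne x$ is a solution too. ∎

### D. Proof of Theorem 5

*1) A critical configuration.* Apply Lemma 8 to $T_\lambda=\lambda T$, and put $\nu'_{\ell i}=\lambda\nu_{\ell i}$. The positivity assumptions on $V$ imply that all entries of $u$ are positive. Define
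$$t_\ell=u_\ell/k_\ell,\qquad N_\ell=(u_\ell+\delta_{\ell j})/t_\ell,\qquad c_\ell=t_\ell\sqrt{N_\ell}.$$
Then $t_\ell=\sum_i\nu'_{\ell i}N_it_i$, and $N_\ell=k_\ell$ for $\ell\ne j$. Moreover,
$$t_j(N_j-2k_j)=1-u_j=\sum_{\ell\ne j}u_\ell\ge0.\tag{16}$$

The matrix $H$ with entries $\delta_{\ell i}-\nu'_{\ell i}\sqrt{N_\ell N_i}$ satisfies $Hc=0$. By Lemma 9, it is positive semidefinite. We choose vectors $g_\ell\in\mathbb C^L$ and a matrix $B_0$ as follows:

- In case (i), $g_\ell=H^{1/2}\delta_\ell$ and $B_0=I$.
- In case (ii), $g_\ell=\delta_\ell$ and $B_0=H^{1/2}$.

Identify $\mathbb C^L$ with the first $L$ coordinates of $\mathbb C^d$, where $d$ will be large, and put $B=\operatorname{diag}(B_0,I)$. In both cases the $g_\ell$ are unit vectors, and
$$g_\ell^H(B^HB-\delta_{\ell i}I)g_i=-\nu'_{\ell i}\sqrt{N_\ell N_i},\qquad B\sum_\ell c_\ell g_\ell=0.\tag{17}$$

Let $P=\lfloor N_j\rfloor+1$, $q'=k_j+1$, and $q''=P-q'$. By (16), $q''\ge k_j$. With $g_0=\delta_{L+1}$, define the orthonormal vectors
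$$g'=\frac{\sqrt{q'}\,g_j+\sqrt{q''}\,g_0}{\sqrt P},\qquad g''=\frac{\sqrt{q''}\,g_j-\sqrt{q'}\,g_0}{\sqrt P}.$$
We assign the *group* $(g_\ell,k_\ell)$ to frame $\ell\ne j$, and the two groups $(g',q')$ and $(g'',q'')$ to frame $j$. Every group $(g,q)$ of frame $\ell$ has $q\ge k_\ell\ge r_\ell>1$.

*2) The special frame vectors.* Give each group $(g,q)$ of frame $\ell$ its own subspace $\mathcal W$, spanned by $q-1$ new coordinates. Choose $s_1,\dots,s_q\in\mathcal W$ with $s_a^Hs_b=\delta_{ab}-1/q$. These vectors sum to zero, and $\sum_as_as_a^H$ is the orthogonal projection $P_{\mathcal W}$. Define the *special vectors*
$$\psi_a=\frac g{\sqrt q}+\theta s_a,\qquad\theta^2=\frac{q/r_\ell-1}{q-1}\in[0,1).$$
Direct calculation gives, for $a\ne b$,
$$\|\psi_a\|_2^2=\frac1{r_\ell},\qquad\psi_a^H\psi_b=\frac{r_\ell-1}{r_\ell(q-1)},\qquad\sum_a\psi_a\psi_a^H=gg^H+\theta^2P_{\mathcal W}.$$
The two groups of frame $j$ are mutually orthogonal. Hence the special vectors obey the bound in item 2.

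The component in $\mathbb C^L$ of a special vector of frame $\ell$ is $\tau_\ell g_\ell$, where $\tau_\ell=N_\ell^{-1/2}$ for $\ell\ne j$ and $\tau_j=P^{-1/2}<N_j^{-1/2}$. The components outside $\mathbb C^L$ are fixed by $B$ and are orthogonal for different frames. By (17), special vectors $\psi,\tilde\psi$ of frames $\ell,i$ therefore satisfy
$$|\psi^H(B^HB-\delta_{\ell i}I)\tilde\psi|=\tau_\ell\tau_i\,\nu'_{\ell i}\sqrt{N_\ell N_i}\le\nu_{\ell i},$$
as item 1 requires. All special vectors lie in the first $d_0$ coordinates, with $d_0$ independent of $d$.

*3) Completing the frames.* We use a randomized harmonic frame. Fix $\ell$, let $b$ be the number of its special vectors, and let $S=\sum\psi\psi^H$ be their frame operator. Then $0\preceq S\preceq I$ and $\operatorname{tr}S=b/r_\ell$. Write
$$I-S=\sum_{t=1}^d\kappa_tw_tw_t^H$$
with orthonormal $w_t$ and $\kappa_t\in[0,1]$, where $w_t=\delta_t$ and $\kappa_t=1$ for $t>d_0$.

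Take $d$ to be a large common multiple of the denominators of $r_1,\dots,r_L$, so that $n'=r_\ell d-b\ge d$. Draw $\alpha_1,\dots,\alpha_d$ uniformly without replacement from $\{1,\dots,n'\}$, and draw independent uniform signs $\xi_1,\dots,\xi_d$. Do this independently for each frame. Set
$$\phi_a=\frac1{\sqrt{n'}}\sum_{t=1}^d\xi_t\sqrt{\kappa_t}\;e^{2\pi\mathrm i\,a\alpha_t/n'}\,w_t,\qquad a=1,\dots,n'.$$
Since the $\alpha_t$ are distinct, $\sum_a\phi_a\phi_a^H=I-S$. Also, $\|\phi_a\|_2^2=(d-b/r_\ell)/n'=1/r_\ell$. The rows $\psi^H$ and $\phi_a^H$ thus form an equal-norm Parseval frame $\Psi_\ell$ of redundancy $r_\ell$.

It remains to verify items 1 and 2 for pairs that involve some $\phi_a$. The first $d_0$ coordinates of $\phi_a$ have norm at most $\sqrt{d_0/d}$. The matrix $B^HB-I$ is supported on these coordinates, and its norm does not depend on $d$. Consequently:

- $\phi_a^H\psi=O(d^{-1/2})$ for every special vector $\psi$ of any frame.
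- $\phi_a^H(B^HB-I)\chi=O(d^{-1/2})$ for every frame vector $\chi$. This quantity is zero in case (i).
- The inner product of two distinct completing vectors has modulus at most $d_0/d+d^{-1}\big|\sum_{t>d_0}X_t\big|$, with $|X_t|=1$.

For vectors of different frames, the $X_t$ contain independent signs, so they are independent and centered given the $\alpha$'s. For vectors $\phi_a\ne\phi_{a'}$ of the same frame, $X_t=e^{2\pi\mathrm i(a'-a)\alpha_t/n'}$ is a sample without replacement from a population of mean zero.

Hoeffding's inequality [15, Ths. 2 and 4] states that a sum of at most $d$ centered variables in $[-1,1]$, either independent or sampled without replacement, has modulus at least $\tau$ with probability at most $2e^{-\tau^2/(2d)}$. Applying it to real and imaginary parts gives, in both cases,
$$\Pr\Big\{\Big|\sum_{t>d_0}X_t\Big|\ge\eta d\Big\}\le4e^{-\eta^2d/4}.$$

There are $O(d^2)$ pairs. For any fixed $\eta>0$ and all large $d$, some realization therefore makes all the quantities listed above smaller than $2\eta$ in modulus. The bounds required in items 1 and 2 are fixed positive numbers, except for the diagonal bounds in case (i), which hold because $B=I$. A sufficiently small $\eta$ proves both items.

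*4) Failure of recovery.* For a group $(g,q)$ of frame $\ell$, the $q$ entries of $\Psi_\ell g$ belonging to the group equal $q^{-1/2}$. All other entries vanish, because $\|\Psi_\ell g\|_2=1$. Define
$$x_\ell=c_\ell g_\ell,\quad\tilde x_\ell=0\quad(\ell\ne j),\qquad x_j=c_j\sqrt{q'/P}\,g',\quad\tilde x_j=-c_j\sqrt{q''/P}\,g''.$$
This proves item 3.

Since $x_j-\tilde x_j=c_jg_j$, (17) gives $A\tilde x=Ax$. Using $c_\ell\sqrt{k_\ell}=u_\ell$ for $\ell\ne j$ and (16), we find
$$\|\Psi x\|_1-\|\Psi\tilde x\|_1=t_j(N_j-2k_j)-\frac{c_j}{\sqrt P}\,(q''-q').$$
If $q''<q'$, the right-hand side is positive. Otherwise, $c_j/\sqrt P<t_j$ and $q''-q'=P-2k_j-2\le N_j-2k_j-1$, so it is at least $t_j>0$. In either case $\tilde x$ is feasible and has a strictly smaller objective value than $x$. This proves item 4. ∎
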